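# A Direct Convergence Proof for the Modified Spectral PRP Projection Method for Monotone Lipschitz Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo and Wan proved that their modified spectral PRP (Polak-Ribière-Polyak) projection method satisfies $\liminf\|F(x_k)\|=0$ when $F:\mathbb R^n\to\mathbb R^n$ is monotone, is Lipschitz continuous, and has a zero. We give a shorter, self-contained proof under the same assumptions. It rests on one inequality: the residual is at most a constant times the longer of two consecutive line search steps. These steps tend to zero, so $\lim\|F(x_k)\|=0$. The proof needs neither boundedness of the search directions, nor an argument by contradiction, nor subsequences. It also shows that a tolerance $\varepsilon>0$ is reached within $O(\varepsilon^{-4})$ iterations.

## 1. Introduction

Large systems of monotone equations arise in equilibrium models and in sparse signal recovery, where Jacobian matrices are often unavailable or too expensive to store. This paper concerns the problem

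$$F(x)=0,\tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, that is,

$$(F(x)-F(y))^T(x-y)\ge0\qquad\text{for all }x,y\in\mathbb R^n.\tag{2}$$

The norm is Euclidean throughout, and $F_k$ stands for $F(x_k)$.

Many derivative-free methods for (1) combine the hyperplane projection of Solodov and Svaiter [1] with a conjugate gradient direction. Li and Li [2] analyzed PRP-type methods of this kind, and Zhou and Li [3] studied their local linear convergence. Guo and Wan [4] combined the spectral PRP direction of [5] with a variant of the line search of Ou and Li [6]. Their main result [4, Theorem 11] is that $\liminf\|F_k\|=0$ if $F$ is also Lipschitz continuous and (1) is solvable.

The proof in [4] supposes that $\|F_k\|$ stays away from zero. It then derives an eventually contracting recursion for the norms of the directions $d_k$, bounds them by a geometric series, and shows that the step lengths vanish. Finally, it extracts convergent subsequences of $\{x_k\}$ and $\{d_k\}$ and obtains a contradiction from the rejected trial steps.

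Shorter arguments are available once $\|d_k\|\le c\|F_k\|$ is known. Jin, Wang, and Deng [7] assume this bound, Hamiss, Alshahrani, and Syed [8] verify it for a different, safeguarded direction, and Kimiaei, Shabani, and Breuß [9] enforce it by rescaling. The method of [4] has no such safeguard, so these results leave its main difficulty untouched. Two questions therefore arise:

(1) Can convergence be proved without any uniform bound on the directions?

(2) Can the residual be estimated directly, rather than by contradiction?

Under the assumptions of [4], both answers are affirmative. If $r_k$ denotes the distance travelled by the $k$th line search, we prove that

$$\|F_{k+1}\|\le 2C\max\{r_k,r_{k+1}\}$$

with an explicit constant $C$. The reason is that either the residual at the line search point is already at most a multiple of $r_k$, or the next direction has norm at most $2\|F_{k+1}\|$.

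The contribution is this inequality and the proof it gives. The other ingredients are known and are reproved for completeness. The projection estimate comes from [1], and the backtracking estimate is standard (see, e.g., [8, Lemma 7]). The projected form of the direction is Cheng's two-term PRP direction [10], also used in [2]. Cancelling the PRP denominator against an upper bound for the step is an idea used in optimization by Grippo and Lucidi [11]. Related estimates for monotone equations may appear in [3], whose text we were unable to consult.

Section 2 recalls the algorithm, Section 3 proves its convergence, and Section 4 concludes.

## 2. Description of the Algorithm

### 2.1. Projection Method

Given $x_k$, a direction $d_k$, and a step length $\alpha_k>0$, put

$$z_k=x_k+\alpha_kd_k,\qquad r_k=\alpha_k\|d_k\|,\qquad w_k=\|F(z_k)\|.$$

If $w_k>0$, the next iterate is the projection of $x_k$ onto the hyperplane through $z_k$ with normal $F(z_k)$:

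$$x_{k+1}=x_k-\delta_k\frac{F(z_k)}{w_k},\qquad \delta_k=\frac{F(z_k)^T(x_k-z_k)}{w_k}=\frac{-\alpha_kF(z_k)^Td_k}{w_k}.\tag{3}$$

### 2.2. The Spectral PRP Direction

Let $d_0=-F_0$. For $k\ge1$, let $y_{k-1}=F_k-F_{k-1}$ and $d_k=-\theta_kF_k+\beta_kd_{k-1}$, where

$$\beta_k=\frac{F_k^Ty_{k-1}}{\|F_{k-1}\|^2},\qquad \theta_k=\frac{d_{k-1}^Ty_{k-1}}{\|F_{k-1}\|^2}-\frac{(d_{k-1}^TF_k)(F_k^TF_{k-1})}{\|F_k\|^2\|F_{k-1}\|^2}.\tag{4}$$

**Proposition 1.** *If $F_0,\dots,F_k$ are nonzero, then*

$$F_k^Td_k=-\|F_k\|^2,\tag{5}$$

*and, for $k\ge1$,*

$$\|d_k\|\le\|F_k\|+|\beta_k|\,\|d_{k-1}\|.\tag{6}$$

*Proof.* Identity (5) is clear for $k=0$. If it holds for $k-1$, then (4) gives

$$\theta_k=-\frac{F_{k-1}^Td_{k-1}}{\|F_{k-1}\|^2}+\beta_k\frac{F_k^Td_{k-1}}{\|F_k\|^2}=1+\beta_k\frac{F_k^Td_{k-1}}{\|F_k\|^2}.$$

Hence $d_k=-F_k+\beta_kP_kd_{k-1}$, where $P_k$ is the orthogonal projector onto $F_k^\perp$. Both claims follow. □

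### 2.3. Line Search Rule

Fix $s,\sigma>0$ and $\rho\in(0,1)$. The step length $\alpha_k$ is the largest $\alpha\in\{s,s\rho,s\rho^2,\dots\}$ such that

$$-F(x_k+\alpha d_k)^Td_k\ge\sigma\alpha\,\gamma_k(\alpha)\|d_k\|^2,\qquad \gamma_k(\alpha)=\min\{1,\|F(x_k+\alpha d_k)\|\}.\tag{7}$$

Such a step exists whenever $F_k\ne0$: as $\alpha\to0$, the left side tends to $\|F_k\|^2$ by (5), and the right side tends to $0$. By (7), $\delta_k\ge0$, so $\delta_k=\|x_{k+1}-x_k\|$.

### 2.4. The Projection-Based Algorithm

**Algorithm 1** (Guo and Wan [4]). Choose $x_0\in\mathbb R^n$ and $\varepsilon\ge0$. For $k=0,1,2,\dots$:

*Step 1.* If $F_k=0$ or $\|F_k\|<\varepsilon$, return $x_k$. Otherwise compute $d_k$ as in Section 2.2.

*Step 2.* Compute $\alpha_k$ by (7).

*Step 3.* If $w_k\le\varepsilon$, return $z_k$. Otherwise compute $x_{k+1}$ by (3).

*Remark 2.* We have removed the iteration cap of [4] and also allow $\varepsilon=0$. An iteration is called *complete* if it computes $x_{k+1}$ by (3). In a complete iteration, $F_k\neq0$ and $w_k>0$. The convergence proof uses nothing else about the stopping tests, whereas [4, (40)] uses a positive tolerance to bound $\gamma_k$ from below.

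## 3. Convergence

The hypotheses are those of [4].

*Assumption 3.* Inequality (2) holds.

*Assumption 4.* There is a point $x^*$ with $F(x^*)=0$.

*Assumption 5.* For some $L>0$, $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

Define

$$R=\|x_0-x^*\|,\qquad K=\frac{2(1+LR)}{\sigma}+\frac{L^2R}{\sigma^2},\qquad C=\max\Big\{\frac1s,\frac{L+\sigma}{\rho}\Big\}.$$

The first lemma is the usual projection estimate. It shows that the line search steps tend to zero.

**Lemma 6.** *Under Assumptions 3–5, every complete iteration satisfies $\|x_{k+1}-z_k\|\le r_k$ and $\|x_{k+1}-x^*\|\le\|x_k-x^*\|$. Moreover, summing over the complete iterations,*

$$\sum_k r_k^4\le K^2R^2.\tag{8}$$

*Proof.* If a point $u$ satisfies $F(z_k)^T(z_k-u)\ge0$, then $F(z_k)^T(x_k-u)\ge\delta_kw_k$, and expanding (3) gives

$$\|x_{k+1}-u\|^2\le\|x_k-u\|^2-\delta_k^2.$$

We may take $u=z_k$ and, by monotonicity, $u=x^*$. This proves the first two claims and shows that $\sum_k\delta_k^2\le R^2$. In particular, $\delta_k\le R$.

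Multiplying (7) by $\alpha_k$ gives $\sigma\min\{1,w_k\}\,r_k^2\le\delta_kw_k$. Since $w_k\le L\|z_k-x^*\|\le L(R+r_k)$, we obtain

$$\sigma r_k^2\le\delta_k\max\{1,w_k\}\le(1+LR)\delta_k+L\delta_kr_k\le(1+LR)\delta_k+\frac{L^2\delta_k^2}{2\sigma}+\frac{\sigma r_k^2}{2}.$$

Thus $r_k^2\le K\delta_k$. Squaring and summing gives (8). □

The second lemma bounds the residual by these steps.

**Lemma 7.** *Under Assumptions 3–5, if iterations $k$ and $k+1$ are complete, then*

$$\|F_{k+1}\|\le2C\max\{r_k,r_{k+1}\}.\tag{9}$$

*Proof.* Monotonicity and (5) give $-F(z_k)^Td_k\le-F_k^Td_k=\|F_k\|^2$, so $\delta_k\le\alpha_k\|F_k\|^2/w_k$ by (3). This cancels the denominator of the PRP parameter:

$$|\beta_{k+1}|\le\frac{\|F_{k+1}\|\,L\delta_k}{\|F_k\|^2}\le\|F_{k+1}\|\frac{L\alpha_k}{w_k}.$$

Therefore, by (6),

$$\|d_{k+1}\|\le\Big(1+\frac{Lr_k}{w_k}\Big)\|F_{k+1}\|.\tag{10}$$

Next, every complete iteration $j$ satisfies the backtracking estimate

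$$\|F_j\|^2\le C\alpha_j\|d_j\|^2=Cr_j\|d_j\|.\tag{11}$$

If $\alpha_j=s$, this holds because $\|F_j\|\le\|d_j\|$ by (5). Otherwise $\alpha=\alpha_j/\rho$ violates (7). With $z=x_j+\alpha d_j$ and $\gamma_j(\alpha)\le1$, we then have

$$\|F_j\|^2=(F(z)-F_j)^Td_j-F(z)^Td_j\le(L+\sigma)\alpha\|d_j\|^2,$$

which again gives (11).

Now compare $w_k$ with $Lr_k$.

- If $w_k\le Lr_k$, then $\|F_{k+1}\|\le w_k+L\|x_{k+1}-z_k\|\le2Lr_k\le2Cr_k$ by Lemma 6.
- If $w_k>Lr_k$, then $\|d_{k+1}\|\le2\|F_{k+1}\|$ by (10), and (11) with $j=k+1$ gives $\|F_{k+1}\|\le2Cr_{k+1}$. □

The main theorem of [4] follows at once, with a limit in place of the lower limit.

**Theorem 8.** *Under Assumptions 3–5, every infinite sequence $\{x_k\}$ generated by Algorithm 1 satisfies*

$$\lim_{k\to\infty}\|F_k\|=0.$$

*Proof.* By (8), $r_k\to0$. Apply (9). □

*Remark 9* (the weighted line search). Guo and Wan also allow the weight of [6],

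$$\gamma_k(\alpha)=\lambda_k+(1-\lambda_k)\|F(x_k+\alpha d_k)\|.$$

The proof covers this choice for arbitrary $\lambda_k\in[0,1]$. The weight stays bounded as $\alpha\to0$, so the line search terminates. Also $\gamma_k(\alpha_k)\ge\min\{1,w_k\}$, so Lemma 6 and its proof are unchanged. The bound $\gamma_j(\alpha)\le1$ was used only at the rejected point $z$ in the proof of (11). Since $r_j^2\le K\delta_j\le KR$, at that point we now have

$$\gamma_j(\alpha)\le1+L\|z-x^*\|\le B:=1+L\big(R+\sqrt{KR}/\rho\big).$$

Hence Lemma 7, Theorem 8, and the corollary below hold with $C=\max\{1/s,(L+\sigma B)/\rho\}$.

**Corollary 10.** *Let Assumptions 3–5 hold.*

*(1) Every infinite sequence generated by Algorithm 1 converges to a solution of (1).*

*(2) If $\varepsilon>0$, Algorithm 1 stops after at most $1+32C^4K^2R^2\varepsilon^{-4}$ complete iterations.*

*Proof.* (1) By Lemma 6, the sequence is bounded and so has a cluster point $\bar x$. By Theorem 8, $F(\bar x)=0$. Lemma 6 with $x^*=\bar x$ shows that $\|x_k-\bar x\|$ is nonincreasing, so it tends to $0$.

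(2) If iterations $0,\dots,N-1$ are complete, then (9) and (8) give

$$(N-1)\varepsilon^4\le\sum_{k=1}^{N-1}\|F_k\|^4\le16C^4\sum_{k=1}^{N-1}(r_{k-1}^4+r_k^4)\le32C^4K^2R^2.\qquad\square$$

*Remark 11.* Rule (7) implies $r_k/w_k\le1/(\sigma\gamma_k(\alpha_k))$. If the weights had a positive lower bound, (10) would therefore give the condition $\|d_k\|\le c\|F_k\|$ used in [7–9]. The weight $\min\{1,w_k\}$ has no such bound in general. The first case in Lemma 7 makes one unnecessary: whenever (10) fails to give $\|d_{k+1}\|\le2\|F_{k+1}\|$, the residual is already at most $2Lr_k$.

## 4. Conclusions

For solvable monotone Lipschitz equations, global convergence of the method of Guo and Wan reduces to two facts: the line search steps tend to zero, and two consecutive steps bound the residual. The second fact replaces the recursion for the directions, the contradiction hypothesis, and the compactness argument of the original proof. It also gives the full limit of the residuals and an iteration bound with no explicit dependence on the dimension. We do not claim that the order $\varepsilon^{-4}$ is sharp.

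## References

[1] M. V. Solodov and B. F. Svaiter, "A globally convergent inexact Newton method for systems of monotone equations," in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pp. 355–369, Springer, 1998.

[2] Q. Li and D.-H. Li, "A class of derivative-free methods for large-scale nonlinear monotone equations," *IMA Journal of Numerical Analysis*, vol. 31, no. 4, pp. 1625–1635, 2011.

[3] W. Zhou and D. Li, "On the Q-linear convergence rate of a class of methods for monotone nonlinear equations," *Pacific Journal of Optimization*, vol. 14, pp. 723–737, 2018.

[4] J. Guo and Z. Wan, "A modified spectral PRP conjugate gradient projection method for solving large-scale monotone equations and its application in compressed sensing," *Mathematical Problems in Engineering*, vol. 2019, Article ID 5261830, 2019.

[5] Z. Wan, Z. Yang, and Y. Wang, "New spectral PRP conjugate gradient method for unconstrained optimization," *Applied Mathematics Letters*, vol. 24, no. 1, pp. 16–22, 2011.

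[6] Y. Ou and J. Li, "A new derivative-free SCG-type projection method for nonlinear monotone equations with convex constraints," *Journal of Applied Mathematics and Computing*, vol. 56, pp. 195–216, 2018.

[7] J. Jin, H. Wang, and K. Deng, "Anderson acceleration of derivative-free projection methods for constrained monotone nonlinear equations," arXiv:2403.14924, 2024.

[8] K. Hamiss, M. Alshahrani, and M. N. Syed, "Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity," arXiv:2605.15570, 2026.

[9] M. Kimiaei, S. Shabani, and M. Breuß, "Subspace methods for min-max problems," arXiv:2609.17375, 2026.

[10] W. Cheng, "A two-term PRP-based descent method," *Numerical Functional Analysis and Optimization*, vol. 28, pp. 1217–1230, 2007.

[11] L. Grippo and S. Lucidi, "A globally convergent version of the Polak-Ribière conjugate gradient method," *Mathematical Programming*, vol. 78, pp. 375–391, 1997.
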